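\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\W}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\En}{\mathcal E}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Monte Carlo error estimates for a stochastic parabolic optimal control problem with expected pointwise state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear-quadratic control problem for a stochastic heat equation in dimension at most three, with spatially regular additive noise and a bounded random reaction coefficient. The expected state must stay below an obstacle pointwise in space and time. The unknown is a deterministic control, or the deterministic part of an adapted control, and expectations are replaced by averages over $M$ paths. Under Slater's condition, with no assumption on the contact set, the root mean square error of the control is $O(M^{-1/3})$. The rescaled error converges, in an integrated Wasserstein distance, to Chernoff's distribution with an explicit amplitude. The order $1/3$ is exact if and only if the absolutely continuous part of the multiplier charges the region where the noise acts. On an explicit family of smooth problems, no method that observes only the state paths has a better worst-case order. If the driving noise is also available, one additional heat solve restores the order $1/2$. For the equation without reaction term, both upper bounds hold uniformly for implicit Euler and finite element discretizations on quasi-uniform meshes of convex polytopes, under a discrete Slater condition.
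\end{abstract}

\noindent\textbf{Keywords:} stochastic parabolic optimal control, expected pointwise state constraint, sample average approximation, cube-root asymptotics, Chernoff's distribution

\noindent\textbf{MSC Classification:} 49M25, 65C05, 65M60, 93E20

\section{Introduction}

Fix $T>0$ and a bounded domain $\D\subset\mathbb R^d$, $d\le3$, which is convex or has a $C^2$ boundary. Put $Q=(0,T)\times\D$. Let $\Delta$ be the Dirichlet Laplacian and $W$ a real Brownian motion on a filtered probability space. We consider the stochastic optimal control problem (SOCP)
\begin{equation}\label{cost}
\min_{u\in L^2(Q)}J(u)=\frac12\,\E\left[\|X^u-X_d\|_{L^2(Q)}^2+\alpha\|V+u\|_{L^2(Q)}^2\right]
\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{aligned}
dX^u(t)&=[\Delta X^u+aX^u+f+V+u]\,dt+\sigma(t)\,dW_t,\quad t\in(0,T],\\
X^u(0)&=X_0,
\end{aligned}\right.
\end{equation}
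and to the expected pointwise state constraint
\begin{equation}\label{constraint}
\E[X^u(t,x)]\le\psi(t,x)\quad\text{a.e. in }Q.
\end{equation}
Here $\alpha>0$, the random fields $a,f,V,X_d,\sigma$ are given, and the control is $V+u$.

For $V=0$ this is the problem with deterministic controls. For $a=0$ it also contains the problem over all adapted controls $U$. Indeed, the cost is then the sum of a function of $\E U$ and a function of $U-\E U$, while \eqref{constraint} involves only $\E U$. One therefore takes for $V$ the centered part of the unconstrained optimal control.

In computations the expectations are sampled. Take $M$ independent copies of $(W,a,f,V,X_d,\sigma)$, and let a bar denote the average over these copies. The Monte Carlo, or sample average, approximation of the SOCP is
\begin{equation}\label{saa}
\min_{u\in L^2(Q)}J_M(u)=\frac12\,\ol{\|X^u-X_d\|_{L^2(Q)}^2+\alpha\|V+u\|_{L^2(Q)}^2}
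\quad\text{subject to}\quad\ol{X^u}\le\psi .
\end{equation}
We write $u^*$ and $u_M$ for the solutions of the SOCP and of \eqref{saa}.

The discretization of control problems for the stochastic heat equation without state constraints is studied in \cite{DP,PW}. Wang, Shen and Liu \cite{WSL} obtain the order $\tau+h^2$ under the single constraint $\int_Q\E[X]\le\delta$, and they name the expected pointwise constraint as the next problem. Their experiments use deterministic controls and Monte Carlo averages, whose error they do not analyze. For their constraint, sampling merely shifts a half-space by $O(M^{-1/2})$. For \eqref{constraint} with $a=0$, the splitting above reduces the discretization error of $u^*$ to that of a deterministic state-constrained problem, a subject treated in \cite{MRV,DH,CV}. The sampling error has no deterministic counterpart.

For strongly convex problems with a fixed feasible set, sample average solutions converge with order $M^{-1/2}$; see \cite{Milz,RS}, and \cite{MW} for composite problems. Sampled equality constraints are considered in \cite{LBP}. The interaction of sampling and time refinement in Bellman recursions is analyzed in \cite{JM}. We know of no sharp rate or limit law for \eqref{saa}, where the sampled constraint is as rough in time as Brownian motion.

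Our main result determines this error. Suppose that $a$ is bounded, $\sigma$ takes values in $H^2\cap H_0^1$, and Slater's condition holds; Assumption \ref{ass} gives the details. Let $m$ be the density of the absolutely continuous part of the Lagrange multiplier of \eqref{constraint}. Let $Z$ have Chernoff's distribution, the law of the maximizer of $\beta_t-t^2$ for a two-sided Brownian motion $\beta$. We prove that
\begin{equation}\label{rho}
M^{1/3}(u_M-u^*)(t,x)\ \longrightarrow\ \rho(t,x)Z,\qquad
\rho=\left(\frac{4\,\E[\sigma^2]\,m}{\alpha}\right)^{1/3},
\end{equation}
in the sense that the squared Wasserstein distance between the two laws tends to zero in $L^1(Q)$. Thus, whenever $\rho\not\equiv0$, accuracy $\epsilon$ in the control requires of the order of $\epsilon^{-3}$ paths instead of $\epsilon^{-2}$. No regularity of the multiplier or the contact set is assumed, and the exponent does not depend on $d$. We also show that $1/3$ is the minimax order on a family of smooth problems when only state paths are observed, and that access to the noise allows the order $1/2$.

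The exponent has a simple origin. During a time $\ell$ the sampled state fluctuates by $(\ell/M)^{1/2}$. Following these fluctuations costs $\alpha/(M\ell)$ per unit volume, and keeping a safety distance from the faster ones costs $m(\ell/M)^{1/2}$. The two costs balance when $\ell$ is of order $M^{-1/3}$.

Several ingredients come from other fields. Without the space variable and the tracking term, the dual of \eqref{saa} is a monotone regression problem. There the cube-root law, the concave majorant process and the $L^p$ risk are classical \cite{Chernoff,PR,Gro,Zhang,Durot}. The energy needed to follow a Brownian path within a tube is studied in \cite{LS}, and confinement by a singular drift is familiar from \cite{LL}. Limits that see only the absolutely continuous part of a measure go back to \cite{BHH}. Our task is to show that a parabolic problem with a measure multiplier and a possibly non-Gaussian, function-valued noise separates asymptotically into scalar problems.

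Section 2 derives the optimality condition and reduces \eqref{saa} to an obstacle problem. Section 3 proves the error bound and the limit law. Section 4 treats the corrected method and the space-time discretization. Section 5 gives an example with known solution and the minimax lower bound, and Section 6 concludes.

\section{Optimality condition and an auxiliary problem}

We write $\|\cdot\|$ for the norm of $L^2(\D)$ and for operator norms. The norm and inner product of $L^2(Q)$ are $\|\cdot\|_Q$ and $[\cdot,\cdot]$. The Hilbert space $\HH=H^2(\D)\cap H_0^1(\D)$ carries the norm $\|v\|_\HH=\|\Delta v\|$. It embeds in $C^{0,1/2}(\ol\D)$, and we fix $c_\D$ with $\|v\|_\infty\le c_\D\|v\|_\HH$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The fields $a,f,V,X_d,\sigma$ are progressively measurable, $X_0\in L^2(\D)$, $\psi\in C(\ol Q)$, and
\[
a\in L^\infty(\Omega\times Q),\qquad f,V,X_d\in L^2(\Omega\times Q),\qquad
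\sigma\in C([0,T];L^6(\Omega;\HH)).
\]
There are $u^\circ\in L^2(Q)$ and $\kappa>0$ such that $\E X^{u^\circ}\le\psi-\kappa$ a.e. (Slater's condition).
\end{assumption}

Constants $c,C>0$ depend only on $T,\D,\alpha,\kappa$ and on bounds for the norms of the data and of $u^\circ$. Since $J$ is strongly convex, $u^*$ exists, is unique and satisfies $\|u^*\|_Q\le C$. The function $\varsigma=(\E[\sigma^2])^{1/2}$ is continuous on $\ol Q$.

Let
\[
\W=\{w\in H^1(0,T;L^2(\D))\cap L^2(0,T;\HH):w(0)=0\},
\]
and let $\CC$ consist of the continuous functions on $\ol Q$ that vanish for $t=0$ and on $\partial\D$. The operator $L=\partial_t-\Delta$ is an isomorphism from $\W$ onto $L^2(Q)$, and
\begin{equation}\label{maxreg}
\|Lw\|_Q^2=\|\partial_tw\|_Q^2+\|\Delta w\|_Q^2+\|\nabla w(T)\|^2 .
\end{equation}
Put $S=L^{-1}$, $S_a=(L-a)^{-1}$ and $B=I+aS_a$, regarded as operators on $L^2(Q)$. Define
\[
N(t)=\int_0^t\sigma\,dW,\qquad \xi(t)=\int_0^te^{(t-s)\Delta}\sigma\,dW_s=N(t)+\int_0^t\Delta\xi\,ds .
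\]
The process $\xi$ is centered and continuous in $\HH$, with $\E\sup_t\|\xi(t)\|_\HH^2<\infty$ \cite{DZ}. In particular $\xi\in\CC$ and $\E\|\ol\xi\|_Q^2\le C/M$. With the drift $F^u=aX^u+f+V+u=Bu+F^0$, we have
\begin{equation}\label{rep}
X^u=X^0+S_au=e^{t\Delta}X_0+SF^u+\xi .
\end{equation}
This formula defines the sampled states for all $u$ simultaneously.

\begin{lemma}\label{operators}
Let $\tilde B$ be either $\E B$ or $\ol B$. Then $\tilde B$ is invertible, $\|\tilde B\|+\|\tilde B^{-1}\|\le C$, and
\begin{gather}
\|S_av\|_Q+\|\tilde B^{-1}v-v\|_Q\le C\|Sv\|_Q,\label{smoothing}\\
\E\|\ol B-\E B\|^2+\E\|\ol{S_a^*S_a}-\E[S_a^*S_a]\|^2\le C/M .\label{oplln}
\end{gather}
\end{lemma}

\begin{proof}
The bound $\|(S_av)(t)\|\le C\int_0^t\|v(s)\|ds$ passes to $\tilde B-I$. Hence the Neumann series for $\tilde B^{-1}$ converges, with a deterministic bound. The identities $S_a=(I+S_aa)S$ and $\tilde B^{-1}-I=-\tilde B^{-1}(\tilde B-I)$ give \eqref{smoothing}.

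Let $\lambda_n\ge cn^{2/d}$ be the eigenvalues of $-\Delta$. On the $n$th eigenfunction, $S$ acts by convolution with $e^{-\lambda_nt}$. This convolution has norm at most $1/\lambda_n$ and squared Hilbert--Schmidt norm at most $T/\lambda_n$. So the Schatten norm satisfies $\|S\|_4^4\le T\sum_n\lambda_n^{-3}<\infty$.

Let $Y$ be $B-\E B$ or $S_a^*S_a-\E[S_a^*S_a]$. Then $\|Y\|_4\le C$. When $\E\operatorname{tr}(\ol Y^*\ol Y)^2$ is expanded, every term in which some copy occurs exactly once vanishes. At most $3M^2$ terms remain, each bounded by $CM^{-4}$ by H\"older's inequality. Hence $\E\|\ol Y\|^4\le CM^{-2}$, which implies \eqref{oplln}.
\end{proof}

We now use the mean drift as the unknown. Define $\hat J$ and $\hat J_M$ on $L^2(Q)$ by $\hat J(\E F^u)=J(u)$ and $\hat J_M(\ol{F^u})=J_M(u)$, and put
\[
\mathcal K(w)=\{v\in L^2(Q):e^{t\Delta}X_0+Sv+w\le\psi\}.
\]
By \eqref{rep}, $v^*=\E F^{u^*}$ minimizes $\hat J$ on $\mathcal K(0)$, and \eqref{saa} amounts to minimizing $\hat J_M$ on $\mathcal K(\ol\xi)$. The Hessian of $\hat J$ is
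\[
A=((\E B)^{-1})^*(\alpha I+\E[S_a^*S_a])(\E B)^{-1}.
\]
The Hessian $A_M$ of $\hat J_M$ is given by the same formula with averages. By Lemma \ref{operators} and the compactness of $S$,
\begin{equation}\label{hessian}
cI\le A,A_M\le CI,\qquad A-\alpha I\text{ is compact},\qquad
\big|[Av,v]-\alpha\|v\|_Q^2\big|\le C\|v\|_Q\|Sv\|_Q .
\end{equation}
Finally, let $g=\psi-\E X^{u^*}\ge0$ and $w^\circ=\E X^{u^*}-\E X^{u^\circ}\in\W$. Slater's condition says that $w^\circ\ge\kappa-g$.

States need not be continuous when $d\ge2$, so we construct the multiplier directly.

\begin{theorem}\label{multiplier}
The functional $\mu(w)=-[\nabla\hat J(v^*),Lw]$ extends linearly from $\W$ to $\W+\CC$ in such a way that, for every constant $b\ge0$,
\begin{equation}\label{mu1}
w\le g+b\quad\Longrightarrow\quad\mu(w)\le\Lambda b,\qquad\text{where }\Lambda=\mu(w^\circ)/\kappa\le C .
\end{equation}
Its restriction to $C_0(Q)$ is a finite nonnegative measure. Let $m$ be the Lebesgue density of the absolutely continuous part of this measure. Then $mg=0$ a.e., and for $w\in\W+\CC$,
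\begin{equation}\label{mu2}
w\ge-g\quad\Longrightarrow\quad\mu(w)\ge\int_Qmw\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
If $w\in\W$ and $w\le g$, then $v^*+Lw\in\mathcal K(0)$, so $\mu(w)\le0$. If $w\le g+b$, apply this to $(\kappa w-bw^\circ)/(\kappa+b)\le g$. This proves \eqref{mu1} on $\W$.

In particular $|\mu(w)|\le\Lambda\|w\|_\infty$ on $\W\cap\CC$, which is dense in $\CC$. Hence $\mu$ extends continuously to $\CC$, and then linearly to $\W+\CC$. Uniform approximation of the component in $\CC$ preserves \eqref{mu1}. The case $b=0$ shows that $\mu$ is positive.

Let $w\ge-g$ and $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. The function $\tilde w=\chi(w+g)$ is nonnegative. Since $g+Sv^*$ is continuous in $Q$, $\tilde w$ is a sum of compactly supported elements of $\W$ and $\CC$. Mollifications of these summands converge in $\W$ and uniformly, respectively. Fatou's lemma therefore gives $\mu(\tilde w)\ge\int_Qm\tilde w$. Moreover $\tilde w-w\le g$, so $\mu(w)\ge\mu(\tilde w)$. Letting $\chi\uparrow1$ yields $\mu(w)\ge\int_Qm(w+g)$. The choice $w=0$ gives $mg=0$, and \eqref{mu2} follows.
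\end{proof}

\begin{remark}
By definition, $J'(u^*)(u-u^*)+\mu(\E X^u-\E X^{u^*})=0$ for all $u$. Thus $\mu$ is the usual Lagrange multiplier, and this identity determines it on $Q$. For example, if $a=f=V=0$ and $\psi$ is constant, then $m=\E X_d-\psi$ on every open subset of the contact set.
\end{remark}

Call $z\in\W$ \emph{admissible} if $z-\ol\xi\ge-g$, that is, if $v^*-Lz\in\mathcal K(\ol\xi)$. Admissible functions exist: add $w^\circ$ to an element of $\W$ within uniform distance $\kappa$ of $\ol\xi$. So \eqref{saa} has a unique solution almost surely.

The auxiliary problem is to minimize
\begin{equation}\label{energy}
\En(z)=\frac12[ALz,Lz]+\mu(z-\ol\xi)=\hat J(v^*-Lz)-\hat J(v^*)-\mu(\ol\xi)
\end{equation}
over admissible $z$. Let $z_M$ be its solution. Both $u_M$ and $z_M$ are measurable, being limits of the solutions of quadratically penalized problems. By \eqref{mu2} and strong convexity, every admissible $z$ satisfies
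\begin{equation}\label{growth}
c\|Lz_M\|_Q^2\le\En(z_M),\qquad c\|L(z-z_M)\|_Q^2\le\En(z)-\En(z_M).
\end{equation}
All sampling errors other than $\ol\xi$ are collected in
\[
\eps_M=\|A_M-A\|+\|\ol B-\E B\|+\|\ol{F^{u^*}}-v^*\|_Q+\|\nabla J_M(u^*)-\nabla J(u^*)\|_Q .
\]
The last two terms are norms of averages of independent centered variables. Together with Lemma \ref{operators}, this gives $\E\eps_M^2\le C/M$.

\begin{lemma}\label{reduction}
Let $v_M=\ol Bu_M+\ol{F^0}$. Then
\begin{align*}
\|v_M-v^*+Lz_M\|_Q&\le C\big(\eps_M+(\eps_M\wedge1)\|Lz_M\|_Q\big),\\
\|u_M-u^*+Lz_M\|_Q&\le C\big(\eps_M+(\eps_M\wedge1)\|Lz_M\|_Q+\|z_M\|_Q\big).
\end{align*}
\end{lemma}

\begin{proof}
Put $d_M=\ol B^{-1}(v^*-\ol{F^{u^*}})$. The control $u^*+d_M$ has average drift $v^*$. Hence $\nabla\hat J_M(v^*)=(\ol B^{-1})^*\nabla J_M(u^*+d_M)$, which is within $C\eps_M$ of $\nabla\hat J(v^*)$. Since $\|A_M-A\|\le C(\eps_M\wedge1)$,
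\begin{equation}\label{gradients}
\|\nabla\hat J_M(v)-\nabla\hat J(v)\|_Q\le C\eps_M+C(\eps_M\wedge1)\|v-v^*\|_Q .
\end{equation}
The points $v_M$ and $\tilde v=v^*-Lz_M$ minimize $\hat J_M$ and $\hat J$ on the same convex set. Adding their variational inequalities gives $c\|v_M-\tilde v\|_Q\le\|\nabla\hat J_M(\tilde v)-\nabla\hat J(\tilde v)\|_Q$, which proves the first estimate. The second follows from \eqref{smoothing} and
\[
u_M-u^*=d_M+\ol B^{-1}(v_M-\tilde v)-\ol B^{-1}Lz_M .\qedhere
\]
\end{proof}

\section{Monte Carlo approximation and sharp error estimates}

Throughout this section, $\ell=M^{-1/3}$.

\subsection{The upper bound}

Let $W^1,\dots,W^M$ be the sampled Brownian motions. For an $\HH$-valued martingale $Y=\sum_i\int_0^\cdot G^i\,dW^i$, put
\[
q=\sum_i\|G^i\|_\HH^2,\qquad\|Y\|_*=\Big(\E\int_0^Tq^3\,dt\Big)^{1/6}.
\]
This is a norm, and Jensen's inequality gives $\|\ol N\|_*\le CM^{-1/2}$.

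\begin{lemma}\label{tube}
Let $\|Y\|_*<\infty$ and $\delta>0$. There is a process $r$ such that $R=Y-\int_0^\cdot r\,ds$ satisfies
\[
\sup_t\|R(t)\|_\HH\le\delta\quad\text{a.s.},\qquad
\E\int_0^T\|r\|_\HH^2\,dt\le C\delta^{-2}\|Y\|_*^4 .
\]
The constant depends only on $T$, and $\HH$ may be replaced by any separable Hilbert space.
\end{lemma}

\begin{proof}
By scaling, assume $\delta=1$. Solve
\[
dR=dY-r\,dt,\qquad r=4qR/y,\qquad y=1-\|R\|_\HH^2,\qquad R(0)=0 .
\]
For $R-Y$ this is a pathwise ordinary differential equation. It has an adapted solution up to each time $T_n=\inf\{t:y\le1/n\}$. We have
\[
d\|R\|_\HH^2=2(R,dY)_\HH+q\big(1-8(1-y)/y\big)dt,\qquad d\langle y\rangle\le4q(1-y)\,dt .
\]
By It\^o's formula, the drift of $y^{-2}$ is at most
\[
qy^{-4}\big(2y-16(1-y)+12(1-y)\big)=qy^{-4}(6y-4)\le q(48-y^{-4}).
\]
Consequently
\[
\E\big[y(T\wedge T_n)^{-2}-1\big]+\E\int_0^{T\wedge T_n}qy^{-4}dt\le48\,\E\int_0^Tq\,dt .
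\]
It follows that $\mathrm P(T_n\le T)\to0$, so $R$ exists on $[0,T]$ and stays in the unit ball. Moreover,
\[
\E\int_0^T\|r\|_\HH^2dt\le16\Big(\E\int_0^Tq^3dt\Big)^{1/2}\Big(\E\int_0^Tqy^{-4}dt\Big)^{1/2}\le C\|Y\|_*^4 .\qedhere
\]
\end{proof}

The next lemma produces all the admissible functions that we need.

\begin{lemma}\label{competitor}
Let $\Gamma\ge0$ be a random element of $C([0,T];\HH)$ of the form $\Gamma=\int_0^\cdot G\,ds-Y$, where $G\in L^2(Q)$ a.s. and $\|Y\|_*<\infty$. Let $(R,r)$ be given by Lemma \ref{tube} for $\ol N-Y$ and some $\delta\le\kappa/c_\D$. Then
\[
z=\ol\xi+\Gamma-R+(c_\D\delta/\kappa)w^\circ
\]
is admissible, and
\[
\|Lz-(G-\Delta\Gamma+r)\|_Q\le C\delta,\qquad\mu(z-\ol\xi)\le\mu(\Gamma)+C\delta .
\]
\end{lemma}

\begin{proof}
The martingales cancel: $\ol\xi+\Gamma-R=\int_0^\cdot(\Delta\ol\xi+G+r)ds$. Hence $z\in\W$ and
\[
Lz=G-\Delta\Gamma+r+\Delta R+(c_\D\delta/\kappa)Lw^\circ .
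\]
Since $|R|\le c_\D\delta$ and $w^\circ\ge\kappa-g$, we have $z-\ol\xi\ge-(c_\D\delta/\kappa)g\ge-g$. The last assertion follows from \eqref{mu1}.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, for every $M\ge1$,
\[
\E\|u_M-u^*\|_Q^2+\E\|Lz_M\|_Q^2\le CM^{-2/3}.
\]
\end{theorem}

\begin{proof}
Use Lemma \ref{competitor} with $\Gamma=G=Y=0$ and $\delta=\kappa\ell^2/c_\D$. Then
\[
\E\,\En(z)\le C(\delta^{-2}M^{-2}+\delta^2+\delta)\le C\ell^2 .
\]
Now apply \eqref{growth} and Lemma \ref{reduction}.
\end{proof}

\subsection{A scalar obstacle problem}

Let $\beta$ be a two-sided Brownian motion. The function $\beta_t-t^2$ has almost surely a unique maximizer $Z$, whose law is symmetric. Both $Z$ and the maximum have moments of all orders \cite{Gro}. Put $c_Z=\E Z^2$; numerically, $c_Z\approx0.2636$ \cite{GW}.

For $K>0$, $0\le p\in L^1(0,K)$ and $b\in C[0,K]$, define
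\[
e_K(p,b)=\inf\Big\{\int_0^K\frac\alpha2(y'-\langle y'\rangle)^2+p(y-b)\,dt:\
y\in H^1(0,K),\ y\ge b\text{ a.e. on }\{p>0\}\Big\},
\]
where $\langle y'\rangle$ is the mean of $y'$ over $(0,K)$.

For $s\ge0$ and $k>0$, let $y_*(t)-kt^2/2$ be the least concave majorant on $\mathbb R$ of $s\beta_t-kt^2/2$. Put $\gamma=y_*-s\beta\ge0$, and let $\zeta$ be the right derivative of $y_*$. We call $(\gamma,\zeta)$ the \emph{stationary pair} of $(s,k,\beta)$.

\begin{lemma}\label{scalar}
Let $\varrho=(4s^2k)^{1/3}$.
\begin{enumerate}
\item[(i)] The pair $(\gamma,\zeta)$ is stationary, $\zeta(t)$ has the law of $\varrho Z$, and
\[
\E\gamma(t)=c_Z\varrho^2/k,\qquad\E\gamma(t)^2\le C\varrho^4/k^2 .
\]
\item[(ii)] $\liminf_{K\to\infty}K^{-1}\E\,e_K(\alpha k,s\beta)\ge\frac32\alpha c_Z\varrho^2$.
\item[(iii)] In the topology of $L^1\times C$, $e_K$ is lower semicontinuous at every point $(p,b)$ for which $p$ is a positive constant.
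\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are trivial for $s=0$, so let $s>0$.

\textbf{Step 1.} A time shift changes the parabola by an affine function, and concave majorants commute with the addition of affine functions. Hence $(\gamma(t),\zeta(t))$ is a fixed function of $\beta_{t+\cdot}-\beta_t$. The pair is therefore stationary and ergodic.

For fixed $x$, almost surely, $\zeta(0)>x$ if and only if the maximizer of $s\beta_t-kt^2/2-xt$ is positive. This maximizer has the law of $(2s/k)^{2/3}Z-x/k$. Thus $\zeta(0)$ has the law of $\varrho Z$. By Brownian scaling, the law of $k\varrho^{-2}\gamma(0)$ does not depend on $(s,k)$. It has all moments, because $0\le\gamma(0)\le\max_t(s\beta_t-kt^2/2)$.

By concavity, $d\zeta\le k\,dt$, with equality on $\{\gamma>0\}$. In particular $|\zeta|\le|\zeta(n)|+|\zeta(n+1)|+k$ on $[n,n+1]$. The Borel--Cantelli lemma gives $\sup_{[0,K]}|\zeta|=o(K)$ a.s.

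\textbf{Step 2.} Fix $0\ne\phi\in C_c^1(0,1)$ with $0\le\phi<1$. Put $q(t)=\phi(t/K)(\zeta(t)-c_K)$, where $c_K$ is chosen so that $\int_0^Kq=0$. By the ergodic theorem, $c_K\to\E\zeta(0)=0$ a.s. Step 1 then shows that $dq\le k\,dt$ for large $K$. For any $y\ge s\beta$, integration by parts gives
\begin{align*}
\int_0^K\tfrac12(y'-\langle y'\rangle)^2+k(y-s\beta)\,dt
&\ge\int_0^Kqy'-\tfrac12q^2+k(y-s\beta)\,dt\\
&=\int_0^K(q\zeta-\tfrac12q^2)\,dt+\int_0^K\gamma\,dq+\int_0^K(y-s\beta)(k\,dt-dq).
\end{align*}
The last integral is nonnegative, and $\gamma\,d\zeta=k\gamma\,dt$. Divide by $K$, apply the ergodic theorem, and then let $\phi\uparrow1$ along a sequence. We obtain
\begin{equation}\label{cell}
\liminf_{K\to\infty}\frac{e_K(\alpha k,s\beta)}{\alpha K}\ge\frac12\E\zeta(0)^2+k\E\gamma(0)\quad\text{a.s.}
\end{equation}
For $\lambda>0$, the function $y_*$ belonging to $(s,\lambda k,\beta)$ is a competitor in $e_K(\alpha k,s\beta)$. By scaling and the ergodic theorem, the left side of \eqref{cell} is at most
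\[
\tfrac12\lambda^{2/3}\E\zeta(0)^2+\lambda^{-1/3}k\E\gamma(0).
\]
By \eqref{cell}, this expression is minimal at $\lambda=1$. Differentiating gives $k\E\gamma(0)=\E\zeta(0)^2$, which completes (i). Part (ii) follows from \eqref{cell} and Fatou's lemma.

\textbf{Step 3.} Let $(p_n,b_n)\to(p,b)$, and let $y_n$ be competitors of bounded energy. Let $l_n$ be the affine function that agrees with $y_n$ at $0$ and $K$. Then $y_n-l_n$ is bounded in $H^1$. Since $\int p_n|y_n-b_n|$ is bounded, so is
\[
\int_0^Kp_n|l_n|\ge p\|l_n\|_{L^1}-\|p_n-p\|_{L^1}\|l_n\|_\infty .
\]
Norms on affine functions are equivalent, so $l_n$ is bounded. Along a subsequence, $y_n\to y$ weakly in $H^1$ and uniformly. We have $\int p(y-b)^-=\lim\int p_n(y_n-b_n)^-=0$, so $y$ is a competitor for $(p,b)$. The linear terms converge and the quadratic term is weakly lower semicontinuous. This proves (iii).
\end{proof}

\subsection{The limit law of the control error}

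Let $\rho$ be as in \eqref{rho}, and put $\En_*=\frac32\alpha c_Z\|\rho\|_Q^2$. We first bound the auxiliary energy from below.

\begin{lemma}\label{lower}
$\liminf_{M\to\infty}\ell^{-2}\E\,\En(z_M)\ge\En_*$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Separation of the spatial points. Fix $K\in\mathbb N$. Divide $(0,T)$ into cells of length $K\ell$ and a shorter last interval. Let $P$ be the orthogonal projection in $L^2(Q)$ that averages in time over these intervals. Then $P\to I$ strongly as $M\to\infty$. By \eqref{maxreg}, $\|\partial_tS\|\le1$, and by \eqref{hessian}, $A^{-1}-\alpha^{-1}I$ is compact. Therefore
\[
\|(I-P)\partial_tSA^{-1/2}\|^2=\|(I-P)(\partial_tS)A^{-1}(\partial_tS)^*(I-P)\|\le\alpha^{-1}+o(1).
\]
Together with \eqref{mu2}, this yields
\begin{equation}\label{separate}
\En(z_M)\ge(1-o(1))\int_Q\frac\alpha2|(I-P)\partial_tz_M|^2+m(z_M-\ol\xi),
\end{equation}
with a deterministic $o(1)$. Since $mg=0$, we have $z_M\ge\ol\xi$ a.e. on $\{m>0\}$.

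For $t$ in the cell $[t_0,t_0+K\ell)$ and $s\in[0,K]$, set
\[
p_M(s)=m(t_0+\ell s,x),\qquad b_M(s)=\ell^{-2}\big(\ol\xi(t_0+\ell s,x)-\ol\xi(t_0,x)\big).
\]
Let $\ell^3Y_M(t,x)$ be the time integral, over this cell, of the integrand in \eqref{separate}. Put $Y_M=0$ on the last interval. Rescaling $z_M$ in the same way as $\ol\xi$ shows that $Y_M\ge e_K(p_M,b_M)$ on the cells. Moreover,
\begin{equation}\label{cellsum}
\ell^{-2}\En(z_M)\ge(1-o(1))K^{-1}\int_QY_M .
\end{equation}

\textbf{Step 2.} Local limits. Let $q_0=(\E|\Delta\xi|^2)^{1/2}\in L^2(Q)$. For almost every $(t,x)$, the time $t$ is a Lebesgue point of $m(\cdot,x)$ and of $q_0(\cdot,x)$. At such a point, $p_M\to m(t,x)$ in $L^1(0,K)$.

Use $\ol\xi=\ol N+\int_0^\cdot\Delta\ol\xi\,ds$ to split $b_M$. The expected supremum of the drift part is at most
\[
\ell^{-2}M^{-1/2}\int_{t_0}^{t_0+K\ell}q_0(t',x)\,dt'=O(\ell^{1/2}).
\]
The other part is a continuous martingale with quadratic variation
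\[
\ell^{-1}\int_{t_0}^{t_0+\ell s}\ol{\sigma^2}(t',x)\,dt' .
\]
The mean of this variable tends to $s\,\varsigma(t,x)^2$, and its variance is $O(1/M)$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $b_M$ converges in law to $\varsigma(t,x)\beta$ in $C[0,K]$.

Apply the portmanteau theorem to the lower semicontinuous envelope of $e_K$. By Lemma \ref{scalar}(iii),
\[
\liminf_M\E Y_M(t,x)\ge\E\,e_K\big(m(t,x),\varsigma(t,x)\beta\big)\quad\text{a.e. on }\{m>0\}.
\]
Insert this in \eqref{cellsum} and use Fatou's lemma, first as $M\to\infty$ and then as $K\to\infty$. Lemma \ref{scalar}(ii) with $k=m/\alpha$ gives the assertion.
\end{proof}

We write $\mathsf d_2(Y,Y')$ for the quadratic Wasserstein distance between the laws of two real random variables.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, with $\rho=(4\E[\sigma^2]m/\alpha)^{1/3}$,
\begin{equation}\label{law}
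\lim_{M\to\infty}\int_Q\mathsf d_2\big(M^{1/3}(u_M-u^*)(t,x),\,\rho(t,x)Z\big)^2\,dx\,dt=0 .
\end{equation}
Moreover,
\begin{align}
\lim_{M\to\infty}M^{2/3}\,\E\|u_M-u^*\|_Q^2&=c_Z\|\rho\|_Q^2,\label{msq}\\
\lim_{M\to\infty}M^{2/3}\big(\E J_M(u_M)-J(u^*)\big)&=\tfrac32\alpha c_Z\|\rho\|_Q^2 .\label{bias}
\end{align}
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. We build an admissible function from stationary pairs whose expected energy is at most $(\En_*+C\eta)\ell^2$. Strong convexity then forces $z_M$ to be close to it. The constants $C$ do not depend on $\eta$, but the $O$ and $o$ terms may.

\textbf{Step 1.} A continuous substitute for the multiplier. There is a positive function $k\in C(\ol Q)$ such that $\tilde\rho=(4\varsigma^2k)^{1/3}$ satisfies
\begin{equation}\label{choosek}
\|\tilde\rho-\rho\|_Q^2<\eta,\qquad
c_Z\Big(\frac\alpha2\|\tilde\rho\|_Q^2+\int_Q\frac{\tilde\rho^2}k\,d\mu\Big)<\En_*+\eta .
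\end{equation}
To see this, first take $k=n$ on a Lebesgue null set that carries the singular part of $\mu$, and $k=\min\{\max\{m/\alpha,1/n\},n\}$ elsewhere. The singular part contributes $O(n^{-1/3})$. Off the null set,
\[
k^{2/3}\le1+(m/\alpha)^{2/3},\qquad k^{-1/3}m\le m+\alpha^{1/3}m^{2/3}.
\]
So \eqref{choosek} holds for large $n$ by dominated convergence. Then approximate $k$ in $L^1(dx\,dt+\mu)$ by continuous functions with values in $[1/n,n]$.

\textbf{Step 2.} Localization of the noise. Let $\nu\in(0,1)$. Partition $\D$ into finitely many Borel sets $\D_l$ of diameter at most $\nu^4$, choose $x_l\in\D_l$, and put $\chi_l=e^{\nu\Delta}1_{\D_l}\in\HH$. The Dirichlet heat kernel is nonnegative and dominated by the Gaussian kernel. Hence
\begin{equation}\label{partition}
\chi_l\ge0,\qquad\sum_l\chi_l\le1,\qquad\sum_l\chi_l(x)|x-x_l|\le C\sqrt\nu .
\end{equation}
Let $\Pi v=\sum_lv(x_l)\chi_l$. The embedding $\HH\subset C^{0,1/2}$ and the bound $\|\Delta e^{\nu\Delta}\|\le1/\nu$ give $\|\Pi v-e^{\nu\Delta}v\|_\HH\le C\nu\|v\|_\HH$. So $\Pi$ is uniformly bounded on $\HH$ and tends strongly to $I$ as $\nu\to0$.

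Next choose a uniform time grid of width at most $\nu$. Take it so fine that, for each $x$, the oscillation of $\varsigma(\cdot,x)$ over one step is at most $\nu/\sum_l\|\chi_l\|_\HH$. Let $\theta_n$ be the hat functions of the interior nodes $t_n$. For $j=(n,l)$ put
\[
\varphi_j=\theta_n\chi_l\in C_0(Q),\qquad(s_j,k_j,\rho_j)=(\varsigma,k,\tilde\rho)(t_n,x_l).
\]
Add an index $0$ with $\varphi_0=1-\sum_{j\ne0}\varphi_j\ge0$ and $\rho_0=0$. As $\nu\to0$, we have $\int_Q\varphi_0\to0$. By \eqref{partition}, we also have $\sum_{j\ne0}\varphi_j|\Phi(t_n,x_l)-\Phi|\to0$ uniformly for each $\Phi\in C(\ol Q)$. For small $\nu$, \eqref{choosek} therefore gives
\begin{equation}\label{riemann}
\sum_j\int_Q\varphi_j|\rho_j-\rho|^2\le3\eta,\qquad
c_Z\sum_{j\ne0}\rho_j^2\Big(\frac\alpha2\int_Q\varphi_j+\frac1{k_j}\int_Q\varphi_j\,d\mu\Big)\le\En_*+2\eta .
\end{equation}

Let $(e_l^i(t))_{i\le M}$ be the unit vector in the direction of $(\sigma^i(t,x_l))_{i\le M}$, or a fixed unit vector if the latter vanishes. By L\'evy's theorem, $\beta^l=\sum_i\int_0^\cdot e_l^i\,dW^i$ is a Brownian motion. Put
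\[
Y=M^{-1/2}\sum_{j=(n,l)}s_j\int_0^\cdot\varphi_j\,d\beta^l .
\]
The integrand of $\ol N-Y$ with respect to $W^i$ is
\[
\frac1M\Big(\sigma^i-\sum_n\theta_n\Pi\sigma^i\Big)
+M^{-1/2}\sum_{j=(n,l)}\varphi_j\Big(\ol{\sigma^2}(t,x_l)^{1/2}-s_j\Big)e_l^i .
\]
By the law of large numbers in $L^3$, $\ol{\sigma^2}(\cdot,x_l)^{1/2}\to\varsigma(\cdot,x_l)$ in $L^6(\Omega\times(0,T))$. Jensen's inequality and the choice of the time grid thus give
\[
\limsup_MM^{1/2}\|\ol N-Y\|_*\le\Big\|\sigma-\sum_n\theta_n\Pi\sigma\Big\|_{L^6(\Omega\times(0,T);\HH)}+C\nu .
\]
The right side tends to zero with $\nu$. Fix $\nu$ so that \eqref{riemann} holds and
\begin{equation}\label{residual}
\|\ol N-Y\|_*\le\eta M^{-1/2}\quad\text{for all large }M .
\end{equation}

\textbf{Step 3.} The admissible function. Extend each $\beta^l$ to a two-sided Brownian motion, enlarging the probability space. For $j=(n,l)$, let $(\gamma_j,\zeta_j)$ be the stationary pair of $(M^{-1/2}s_j,k_j,\beta^l)$, and put $\gamma_0=\zeta_0=0$. No independence between these pairs is needed. By Lemma \ref{scalar}(i), $\ell^{-1}\zeta_j(t)$ has the law of $\rho_jZ$, and for $j\ne0$,
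\[
\E\gamma_j(t)=\ell^2c_Z\rho_j^2/k_j,\qquad\E\gamma_j(t)^2=O(\ell^4).
\]
Define
\[
\Gamma=\sum_j\varphi_j\gamma_j\ge0,\qquad\Xi_M=\ell^{-1}\sum_j\varphi_j\zeta_j,\qquad
D_M=\sum_j\int_Q\varphi_j\,\E|\Xi_M-\ell^{-1}\zeta_j|^2 .
\]
Since $\sum_j\varphi_j=1$,
\begin{equation}\label{variance}
\E\|\Xi_M\|_Q^2+D_M=c_Z\sum_j\rho_j^2\int_Q\varphi_j\le C .
\end{equation}
We have $d\gamma_j=\zeta_j\,dt-M^{-1/2}s_j\,d\beta^l$, and the $\varphi_j$ are deterministic and Lipschitz in time. Integration by parts gives
\[
\Gamma=\int_0^\cdot\sum_{j\ne0}(\varphi_j\zeta_j+\gamma_j\partial_t\varphi_j)\,ds-Y .
\]
For large $M$, let $z$ be given by Lemma \ref{competitor} with $\delta=\eta\ell^2$. In the notation of that lemma, $G-\Delta\Gamma=\ell\,\Xi_M+\sum_{j\ne0}\gamma_jL\varphi_j$. By \eqref{residual}, $\E\|r\|_Q^2\le C\eta^2\ell^2$. Consequently
\begin{equation}\label{zclose}
\limsup_M\E\|\ell^{-1}Lz-\Xi_M\|_Q^2\le C\eta^2,\qquad\E\|z\|_Q^2=O(1/M)=o(\ell^2).
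\end{equation}
Also $\mu(\Gamma)=\int_Q\Gamma\,d\mu$, because $\Gamma\in C_0(Q)$. Using \eqref{hessian} and \eqref{zclose}, and then \eqref{variance} and \eqref{riemann}, we find for large $M$
\[
\ell^{-2}\E\,\En(z)\le\frac\alpha2\E\|\Xi_M\|_Q^2+c_Z\sum_{j\ne0}\frac{\rho_j^2}{k_j}\int_Q\varphi_j\,d\mu+C\eta
\le\En_*-\frac\alpha2D_M+C\eta .
\]
Combine this with Lemma \ref{lower} and \eqref{growth}. The result is
\begin{equation}\label{close}
\limsup_M\big(\ell^{-2}\E\|L(z-z_M)\|_Q^2+D_M\big)\le C\eta .
\end{equation}
Since $\eta$ is arbitrary, it also follows that
\begin{equation}\label{energylimit}
\ell^{-2}\E\,\En(z_M)\to\En_* .
\end{equation}

\textbf{Step 4.} The control error. For fixed $\eta$, $\E\|\Xi_M\|_Q^4$ is bounded in $M$. Hence $\E[(\eps_M\wedge1)\|\Xi_M\|_Q^2]\to0$. Using \eqref{zclose} and \eqref{close}, and letting $\eta\to0$, we obtain
\begin{equation}\label{negligible}
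\E\big[\|z_M\|_Q^2+(\eps_M\wedge1)\|Lz_M\|_Q^2\big]=o(\ell^2).
\end{equation}
Put $U_M=\ell^{-1}(u^*-u_M)$. Lemma \ref{reduction} and \eqref{zclose}--\eqref{negligible} give $\limsup_M\E\|U_M-\Xi_M\|_Q^2\le C\eta$. For every $j$ and almost every $(t,x)$,
\[
\mathsf d_2(U_M,\rho Z)^2\le3\,\E|U_M-\Xi_M|^2+3\,\E|\Xi_M-\ell^{-1}\zeta_j|^2+3c_Z|\rho_j-\rho|^2 .
\]
Multiply by $\varphi_j$, sum over $j$ and integrate over $Q$. By \eqref{riemann} and \eqref{close}, the upper limit of the result is at most $C\eta$. Since $Z$ is symmetric, this proves \eqref{law}. The limit \eqref{msq} follows from
\[
\big|(\E U_M^2)^{1/2}-c_Z^{1/2}\rho\big|\le\mathsf d_2(U_M,\rho Z).
\]

\textbf{Step 5.} The optimal value. By \eqref{gradients}, the functions $\hat J_M-\hat J_M(v^*)$ and $\hat J-\hat J(v^*)$ differ at $v$ by at most
\[
C\eps_M\|v-v^*\|_Q+C(\eps_M\wedge1)\|v-v^*\|_Q^2 .
\]
By Lemma \ref{reduction}, their minimizers on $\mathcal K(\ol\xi)$ both lie within $C(\eps_M+\|Lz_M\|_Q)$ of $v^*$. Theorem \ref{upper} and \eqref{negligible} show that the two minima differ by $o(\ell^2)$ in $L^1(\Omega)$. Since $\E\mu(\ol\xi)=0$, \eqref{energy} gives
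\[
\E J_M(u_M)-\E\hat J_M(v^*)=\E\,\En(z_M)+o(\ell^2).
\]
Finally, with $d_M$ from the proof of Lemma \ref{reduction},
\[
\hat J_M(v^*)=J_M(u^*+d_M)=J_M(u^*)+\big[\nabla J(u^*),(\E B)^{-1}(v^*-\ol{F^{u^*}})\big]+O(\eps_M^2).
\]
The middle term is centered, so $\E\hat J_M(v^*)=J(u^*)+O(1/M)$. Now \eqref{energylimit} proves \eqref{bias}.
\end{proof}

\begin{remark}
By \eqref{msq}, the root mean square error has exact order $M^{-1/3}$ if $m\,\E[\sigma^2]>0$ on a set of positive measure. Otherwise it is $o(M^{-1/3})$. The singular part of the multiplier does not affect the limit.
\end{remark}

\section{A corrected method and space-time discretization}

The loss of order comes entirely from $\ol\xi$, whose expectation is known to be zero. In a simulation, $\ol\xi$ is obtained by solving one heat equation driven by the averaged noise. It does not depend on $u$, so it can be subtracted once and for all. This is a martingale control variate in the sense of \cite{Newton}. Here it changes the order of convergence, although the random drift is still sampled.

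\begin{theorem}\label{corrected}
Let Assumption \ref{ass} hold, and let $\hat u_M$ minimize $J_M$ subject to $\ol{X^u}-\ol\xi\le\psi$. Then
\[
\E\|\hat u_M-u^*\|_Q^2\le CM^{-1}.
\]
\end{theorem}

\begin{proof}
By \eqref{rep}, the corrected constraint says that $\ol{F^u}\in\mathcal K(0)$. The proof of Lemma \ref{reduction} applies with $\mathcal K(0)$ in place of $\mathcal K(\ol\xi)$, and hence with $z_M=0$. It gives $\|\hat u_M-u^*\|_Q\le C\eps_M$.
\end{proof}

We next consider the state discretization used in \cite{WSL}. Let $a=0$, let $\D$ be a convex polytope, and let $\mathbb V_h\subset H_0^1(\D)$ be the linear finite element space on a quasi-uniform mesh. Denote by $\Delta_h$, $\Pi_h$ and $\mathcal R_h$ the discrete Laplacian, the $L^2$ projection and the Ritz projection. On the grid $t_n=n\tau$, the state solves
\[
X_{n+1}-X_n=\tau(\Delta_hX_{n+1}+f_n+V_n+u_n)+\Pi_h\sigma(t_n)(W_{t_{n+1}}-W_{t_n})
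\]
with initial value $\Pi_hX_0$. The cost is
\[
\frac\tau2\sum_n\E\big[\|X_{n+1}-X_{d,n}\|^2+\alpha\|V_n+u_n\|^2\big].
\]
Here $f_n,V_n,X_{d,n}$ are $\mathbb V_h$-valued approximations of the data that are bounded in $L^2(\Omega\times Q)$ as step functions. The constraint is imposed at the mesh nodes at the times $t_n>0$.

Let $u_{h\tau}$ solve this problem with exact expectations. Let $u_{h\tau}^M$ solve its sample average approximation. Let $\hat u_{h\tau}^M$ solve the corrected approximation, in which the averaged discrete stochastic convolution $\ol{\xi_{h\tau}}$ is subtracted in the constraint.

\begin{theorem}\label{discrete}
In this setting, suppose that the discrete problems satisfy Slater's condition with a fixed margin $\kappa$ and with controls bounded in $L^2(Q)$. Then
\[
\E\|u_{h\tau}^M-u_{h\tau}\|_Q^2\le C\min\{M^{-2/3},(M\tau)^{-1}\},\qquad
\E\|\hat u_{h\tau}^M-u_{h\tau}\|_Q^2\le CM^{-1},
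\]
where $C$ is independent of $h$, $\tau$ and $M$.
\end{theorem}

\begin{proof}
We use the bounds
\begin{equation}\label{fe}
\|v_h\|_\infty\le C\|\Delta_hv_h\|,\qquad\|\Delta_h\Pi_hv\|\le C\|v\|_\HH .
\end{equation}
They follow from inverse inequalities and the $O(h^2)$ error estimates in $L^2$ for $\Pi_h$, $\mathcal R_h$ and the nodal interpolant \cite{Thomee}. For the first, write $v_h=\mathcal R_hv$ with $\Delta v=\Delta_hv_h$, and compare $v_h$ with the interpolant of $v$. For the second, use $\Delta_h\mathcal R_h=\Pi_h\Delta$.

Replace $L$ by $(L_{h\tau}w)_n=(w_{n+1}-w_n)/\tau-\Delta_hw_{n+1}$ on sequences with $w_0=0$. Its inverse is uniformly bounded. Read all inequalities at the nodes. The proofs of \eqref{mu1} and Lemma \ref{reduction} apply unchanged, now with $B=I$ and $A_M=A$. So does \eqref{growth}, because \eqref{mu1} with $b=0$ makes the linear term of the energy nonnegative. The estimate for $\hat u_{h\tau}^M$ follows as in Theorem \ref{corrected}. For $u_{h\tau}^M$ it remains to bound the minimal discrete energy.

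Let $N_{h\tau}$ be the It\^o integral of the step function with values $\Pi_h\sigma(t_n)$. Then
\[
(L_{h\tau}\ol{\xi_{h\tau}})_n=\tau^{-1}\big(\ol{N_{h\tau}}(t_{n+1})-\ol{N_{h\tau}}(t_n)\big).
\]
The admissible choice $z=\ol{\xi_{h\tau}}$ therefore has expected energy at most $C/(M\tau)$.

Alternatively, apply Lemma \ref{tube} to $\ol{N_{h\tau}}$ in the space $(\mathbb V_h,\|\Delta_h\cdot\|)$, with $\delta=cM^{-2/3}$. For small $c$, \eqref{fe} shows that $z_n=(\ol{\xi_{h\tau}})_n-R(t_n)+M^{-2/3}w_n^\circ$ is admissible. It satisfies
\[
(L_{h\tau}z)_n=\frac1\tau\int_{t_n}^{t_{n+1}}r\,dt+\Delta_hR(t_{n+1})+M^{-2/3}(L_{h\tau}w^\circ)_n .
\]
By Lemma \ref{tube}, \eqref{fe} and \eqref{mu1}, its expected energy is at most $CM^{-2/3}$.
\end{proof}

\section{An example and a minimax lower bound}

The following family has smooth data and explicit solutions. Write $L^*=-\partial_t-\Delta$.

\begin{example}\label{example}
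Let $a=V=X_0=0$ and $\psi=1$. Fix an open interval $I\Subset(0,T)$ and a deterministic function $0\ne\sigma\in C_c^\infty(\D)$. Choose $0\le m_0\in C_c^\infty(Q)$ with $m_0\ge1$ on $I\times\operatorname{supp}\sigma$. Choose $y\in C_c^\infty(Q)$ with $y\le1$ everywhere and $y=1$ on $\operatorname{supp}m_0$. Set
\[
X_d=y+m_0+\alpha L^*Ly,\qquad f(t,x)=\theta(t)\sigma(x).
\]
The parameter $\theta$ ranges over $\Theta=\{\theta\in C_c^\infty(I):\|\theta\|_{C^1}\le c_0\}$, where $c_0>0$ is so small that $\alpha|L^*f|\le1/2$.
\end{example}

Slater's condition holds with $u^\circ=-f$ and $\kappa=1$. The optimal control and the multiplier density are
\[
u_\theta^*=Ly-f,\qquad m=m_0+\alpha L^*f .
\]
Indeed, this control has mean state $y$, and $m$ is nonnegative and supported in $\{y=1\}$. Integration by parts gives
\[
J'(u_\theta^*)(u-u_\theta^*)=-\int_Qm\,(\E X^u-y),
\]
which is nonnegative for every feasible $u$. Since $m\ge1/2$ on $I\times\operatorname{supp}\sigma$, the limits \eqref{msq} and \eqref{bias} are positive for every $\theta\in\Theta$.

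Suppose now that $\theta$ is unknown and that only $M$ independent paths of the uncontrolled state $X^0$ are observed. They determine the paths $X^u=X^0+Su$ for all $u$, so $u_M$ can be computed from them. The correction of Section 4 is not available, because $\ol\xi$ is not observed.

\begin{theorem}\label{minimax}
In Example \ref{example}, there are $c,C>0$ such that, for all $M\ge1$,
\[
cM^{-2/3}\le\inf_{\tilde u}\sup_{\theta\in\Theta}\E\|\tilde u-u_\theta^*\|_Q^2
\le\sup_{\theta\in\Theta}\E\|u_M-u_\theta^*\|_Q^2\le CM^{-2/3}.
\]
The infimum is taken over all measurable, possibly randomized, functions of the $M$ observed paths.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper}, whose constant is uniform over $\Theta$. For the lower bound we use the standard hypercube argument \cite{Tsybakov}. Each observed path is a fixed function of $Y^i=\int_0^\cdot\theta\,ds+W^i$, so we may assume that the $Y^i$ are observed.

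Put $n=\lceil M^{1/3}\rceil$, and let $t_1,\dots,t_n$ be the left endpoints of $n$ equal subintervals of $I$. Fix $0\ne\phi\in C_c^\infty(0,|I|)$ with $\|\phi\|_{C^1}\le c_0$. Let $\phi_j(t)=n^{-1}\phi(n(t-t_j))$, and take $\theta=\sum_j\omega_j\phi_j\in\Theta$ with independent uniform signs $\omega_j$. The $\phi_j$ are orthogonal and have the common norm $b=n^{-3/2}\|\phi\|_{L^2}$.

By the Cameron--Martin formula, the likelihood factorizes over $j$. The posterior law of $\omega_j$ depends only on $M^{1/2}b^{-1}\int\phi_j\,d\ol Y$. Given the signs, this variable is normal with mean $\omega_jM^{1/2}b$ and variance one. Since $M^{1/2}b\le\|\phi\|_{L^2}$, the expected posterior variance of $\omega_j$ is at least a constant $c>0$.

Apply Bessel's inequality to $\tilde u-u_\theta^*$ and the orthogonal functions $\phi_j\sigma$. The risk of any $\tilde u$, averaged over the signs, is then at least $c\|\sigma\|^2nb^2\ge c'M^{-2/3}$.
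\end{proof}

\section{Conclusion}

For the linear equation \eqref{state} under Assumption \ref{ass}, sampling an expected pointwise state constraint gives a control error of order at most $M^{-1/3}$. The limit law is Chernoff's distribution, with an amplitude determined by the noise intensity and the absolutely continuous part of the multiplier. When only state paths are available, this order cannot be improved in the worst case. When the noise is simulated, subtracting the averaged stochastic convolution restores the order $M^{-1/2}$.

The limit law is proved for the problem that is continuous in space and time. For the fully discrete problem we have proved upper bounds only. Multiplicative noise, optimization over all adapted controls when $a$ is random, and the exact rates for purely singular multipliers are not treated here.

\end{document}
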